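\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ALG}{\textsc{Pace}}
\newcommand{\ON}{\mathbf{ON}}
\newcommand{\OFF}{\mathbf{OFF}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Optimal Online Embedding of Service Chains\\ with Arbitrary Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service chain request asks for a short route that visits $\ell$ network functions in a prescribed order, on nodes of limited capacity. Lukovszki and Schmid gave a deterministic $O(\log\ell)$-competitive algorithm for admitting such requests online, provided that all capacities are at least $\log(2\ell+2)$. We remove this assumption. Suppose that the hosts of the $i$th function have capacity at least $\kappa_i\ge1$, and let
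\[
R=\min_{a\ge1}\Bigl(a+\sum_{i=1}^{\ell}\frac{a}{(1+a/\kappa_i)^{\kappa_i}-1}\Bigr).
\]
We give a deterministic $R$-competitive algorithm and show that no deterministic algorithm has a ratio below $R-\sqrt{8R}$, which is $(1-o(1))R$ as $\ell\to\infty$. If each node hosts at most one function and the capacities equal $\kappa_i$, we determine the deterministic ratio exactly, for every $\ell$ and all capacities: it is the value of a finite program, and a fixed table of prices attains it. Finally, if nodes may host several functions, as in the original model, every randomized algorithm has ratio $\Omega(R)$. In particular, under a common capacity bound $\kappa$, the ratio $O(\log\ell)$ is achievable in that model if and only if $\kappa=\Omega(\log\ell)$.
\end{abstract}

\section{Introduction}

Network operators increasingly run firewalls, caches and similar functions as software on ordinary servers. A customer can then order a \emph{service chain}: a route between two endpoints along which a list of functions is applied in order. Each server can process only so many customers. The operator must therefore decide whom to serve, and where, before later demand is known.

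Lukovszki and Schmid~\cite{LS} formalized this task as the \emph{Online Service Chain Embedding Problem (OSCEP)}. Their main theorem states that, for chains of length $\ell$, their algorithm \textsc{ACE} is $(1+2\log(2\ell+2))$-competitive if every node has capacity at least $\log(2\ell+2)$. (We write $\log$ for the binary logarithm.) They also give an $\Omega(\log\ell)$ lower bound. The theorem does not apply once a single function runs on a small server, and it does not identify the best ratio where it does apply.

\subsection{Paper Scope}

We study OSCEP under an arbitrary \emph{capacity profile} $\bk=(\kappa_1,\dots,\kappa_\ell)$ of positive integers. In a \emph{$\bk$-network}, every host of the $i$th function has capacity at least $\kappa_i$. Such a network is \emph{dedicated} if each node hosts at most one function and every host of the $i$th function has capacity exactly $\kappa_i$. We ask for the best competitive ratio as a function of the profile.

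The answer involves two explicit quantities. The first is
\begin{equation}\label{eq:R}
R=\min_{a\ge1}\Bigl(a+\sum_{i=1}^{\ell}b_{\kappa_i}(a)\Bigr),
\qquad\text{where}\quad b_k(a)=\frac{a}{(1+a/k)^k-1}.
\end{equation}
For the second, let $\lambda=\lceil\log(\ell+1)\rceil$ and $\ell_k=|\{i:\kappa_i\le k\}|$, and put
\[
H=\max\Bigl\{\lambda,\ \max_{1\le k\le\lambda}k\,\ell_k^{1/k}\Bigr\}.
\]

\subsection{Our Contribution}

The following results hold for every $\ell\ge1$ and every profile $\bk$.
\begin{enumerate}
\item \emph{The exact deterministic ratio.} On dedicated $\bk$-networks, the best deterministic ratio equals the value $D$ of a finite program, defined in Section~\ref{sec:program}. It is attained by an algorithm \ALG{} (priced \textsc{ACE}) that reads node prices from a fixed table (Theorems~\ref{thm:upper} and~\ref{thm:det}).

\item \emph{A closed form.} On all $\bk$-networks, \ALG{} with explicit prices is $R$-competitive. Moreover, $R-\sqrt{8R}\le D\le R$ and $R\ge1+\ln\ell$. Hence the best deterministic ratio on $\bk$-networks is $(1-o(1))R$ as $\ell\to\infty$, uniformly over all profiles.

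\item \emph{Randomization gains at most a constant factor.} On $\bk$-networks, the best randomized ratio is $\Theta(R)=\Theta(H)$, with absolute constants (Theorem~\ref{thm:rand}). The lower bound uses nodes that host several functions, which the model of~\cite{LS} allows.
\end{enumerate}

For equal capacities $\kappa_i=\kappa$ and $\ell\to\infty$, the deterministic results compare with~\cite{LS} as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Capacity bound & Guarantee of~\cite{LS} & Optimal deterministic ratio\\
\hline
fixed $\kappa\ge2$ & none & $(1+o(1))\frac{\kappa^2}{\kappa-1}((\kappa-1)\ell)^{1/\kappa}$\\
any $\kappa\to\infty$ & none below $\log(2\ell+2)$ & $(1+o(1))\,\kappa(\ell^{1/\kappa}-1)$\\
$\kappa=\lceil\log(2\ell+2)\rceil$ & $(2+o(1))\log\ell$ & $(1+o(1))\log\ell$\\
\hline
\end{tabular}
\end{center}

\subsection{Outline}

Section~\ref{sec:model} states the model and discusses earlier work. Section~\ref{sec:program} defines the program and estimates its value. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:summary} concludes.

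\section{Model}\label{sec:model}

We use the model of~\cite{LS} with permanent requests, and write $[m]=\{1,\dots,m\}$. A network is an undirected graph on $n$ nodes together with a length bound $r$. Each node $v$ has an integer capacity $\kappa(v)\ge1$ and hosts a possibly empty subset of the functions $F_1,\dots,F_\ell$.

A \emph{chain} is a sequence $c=(v_1,\dots,v_\ell)$ in which $v_i$ hosts $F_i$. It is \emph{feasible} for a request $(s,t)$ if some walk of at most $r$ hops visits $s,v_1,\dots,v_\ell,t$ in this order. Requests arrive one at a time, and each must be rejected or assigned to a feasible chain, immediately and irrevocably. The \emph{load} of $v$ is the number of admitted requests whose chain contains $v$. It may never exceed $\kappa(v)$. Forwarding traffic creates no load.

Let $\ON(\sigma)$ and $\OFF(\sigma)$ be the numbers of requests of a sequence $\sigma$ admitted by an online algorithm and by an optimal offline algorithm. The online algorithm is \emph{$\rho$-competitive} on a class of networks if $\OFF(\sigma)\le\rho\,\E[\ON(\sigma)]$ for every network in the class and every $\sigma$. The algorithm knows the network in advance, and $\sigma$ does not depend on its random choices.

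\subsection{Putting the Model into Perspective}

\textsc{ACE} adapts the exponential costs that Awerbuch, Azar and Plotkin~\cite{AAP} used for virtual circuit routing. Buchbinder and Naor~\cite{BN} developed the primal-dual view of such algorithms. Even, Medina and Patt-Shamir~\cite{EMP} treat richer service requests, again under a logarithmic capacity assumption. For routing with demands of at most a $1/\kappa$ fraction of the capacities, deterministic upper and lower bounds of order $\kappa n^{1/\kappa}$ are known for small $\kappa$; see Azar and Regev~\cite{AR}. Thus the order of magnitude of our upper bound for equal capacities is not new, and its analysis follows~\cite{AAP,BN}. Our contribution is to identify the best prices and to prove their optimality.

OSCEP is also a form of online hypergraph matching with capacities. For $\ell=1$, Kalyanasundaram and Pruhs~\cite{KP} found the exact deterministic ratio, which is $1+b_\kappa(1)$ in our notation. Our first result extends theirs to every chain length. For \emph{fractional} allocations, Borst, Kashaev and Koh~\cite{BKK} found the exact ratio $(e+1)/(e-1)$ for $\ell=2$, and Tr\"obst and Udwani~\cite{TU} found the asymptotic ratio $(1+o(1))\ln\ell$.

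For unit capacities, polynomial lower bounds against randomized algorithms are due to Bartal, Fiat and Leonardi~\cite{BFL} for routing, and a linear bound appears in~\cite{TU} for hypergraph matching. We borrow their device of coloring a request at random after it has been answered.

Lower bounds for hypergraph matching do not transfer directly to OSCEP. There, the adversary names arbitrary sets of resources. Here it names only two endpoints in a known graph, and the algorithm may use any short route between them. Both of our lower bounds therefore include a network construction that excludes unintended routes.

\section{Optimal Pricing Program}\label{sec:program}

A \emph{tariff} is a tuple $p=(p_1,\dots,p_\ell)$ of convex functions $p_i:\{0,\dots,\kappa_i\}\to[0,1]$ with $p_i(0)=0$ and $p_i(\kappa_i)=1$. Such functions are nondecreasing. We read $p_i(j)$ as the price of a host of $F_i$ with load $j$. For a load vector $\bj=(j_1,\dots,j_\ell)$ with $0\le j_i<\kappa_i$, let
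\[
P(\bj)=\sum_i p_i(j_i),\qquad
\Delta(\bj)=\sum_i\kappa_i\bigl(p_i(j_i+1)-p_i(j_i)\bigr).
\]
The program is
\begin{equation}\label{eq:D}
D=\min_{p}\ \val(p),\qquad
\val(p)=\max_{\bj\,:\,P(\bj)<1}\bigl(1-P(\bj)+\Delta(\bj)\bigr).
\end{equation}

The minimum is attained, rational and computable. To see this, fix a set $\mathcal A$ of load vectors containing the zero vector. Minimize $\rho$ over tariffs subject to $1-P+\Delta\le\rho$ on $\mathcal A$ and $P\ge1$ outside $\mathcal A$. This is a linear program, and each of its solutions has $\val(p)\le\rho$. Conversely, every tariff is a solution for $\mathcal A=\{\bj:P(\bj)<1\}$ and $\rho=\val(p)$. So $D$ is the least optimum of finitely many linear programs.

We now compare $D$ with $R$. The number $b_k(a)$ is nonincreasing in $k$, since $(1+a/k)^k$ increases with $k$. It is also nonincreasing in $a>0$, since
\begin{equation}\label{eq:geom}
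b_k(a)=k\Big/\sum_{j=0}^{k-1}(1+a/k)^j .
\end{equation}
The \emph{exponential prices}
\[
e_{k,a}(j)=\frac{(1+a/k)^j-1}{(1+a/k)^k-1}\qquad(0\le j\le k)
\]
are convex and satisfy
\begin{equation}\label{eq:exp}
k\bigl(e_{k,a}(j+1)-e_{k,a}(j)\bigr)=a\,e_{k,a}(j)+b_k(a).
\end{equation}

\begin{lemma}\label{lem:DR}
$R-\sqrt{8R}\le D\le R$.
\end{lemma}

\begin{proof}
Let $a\ge1$ and $p_i=e_{\kappa_i,a}$. By~\eqref{eq:exp}, $1-P+\Delta=1+(a-1)P+\sum_i b_{\kappa_i}(a)$. For $P<1$ this is at most $a+\sum_i b_{\kappa_i}(a)$. Hence $D\le R$.

For the other inequality we may assume $R>8$. Put $\varepsilon=\sqrt{2/R}<1$ and fix any tariff $p$. For $a\ge1$ define
\[
\beta_i(a)=\max_{j\,:\,p_i(j)<\varepsilon}\Bigl(\kappa_i\bigl(p_i(j+1)-p_i(j)\bigr)-a\,p_i(j)\Bigr).
\]
The choice $j=0$ shows $\beta_i(a)\ge0$. Call $\bj$ \emph{$a$-tight} if every $j_i$ satisfies $p_i(j_i)<\varepsilon$ and attains this maximum. Then $\Delta(\bj)=aP(\bj)+\sum_i\beta_i(a)$.

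\emph{Step 1: for some $a\ge1$,}
\begin{equation}\label{eq:lagr}
\val(p)\ge(1-\varepsilon)a+\sum_i\beta_i(a).
\end{equation}
There are finitely many load vectors, and each is tight for a closed set of values $a$. For large $a$, all tight vectors have $P=0$. So there is a least $a\ge1$ for which some $a$-tight vector has $P<1$.

If $a=1$, this vector gives $\val(p)\ge1+\sum_i\beta_i(1)$. If $a>1$, approaching $a$ from below shows that some vector with $P\ge1$ is $a$-tight as well. Turn the first vector into the second, one coordinate at a time. All intermediate vectors are $a$-tight, and each step changes $P$ by less than $\varepsilon$. One of them therefore has $1-\varepsilon<P<1$, which gives~\eqref{eq:lagr}.

\emph{Step 2: $\beta_i(a)\ge b_{\kappa_i}(a+2/\varepsilon)$ for every $i$.}
Write $k=\kappa_i$, $\beta=\beta_i(a)$ and $x=1+a/k$. Let $m\ge1$ be the least index with $p_i(m)\ge\varepsilon$. For $j<m$ we have $p_i(j+1)\le x\,p_i(j)+\beta/k$, so
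\[
p_i(m)\le\frac{\beta}{k}\sum_{j=0}^{m-1}x^j .
\]
If $m=k$, then $p_i(m)=1$, and~\eqref{eq:geom} gives $\beta\ge b_k(a)\ge b_k(a+2/\varepsilon)$.

If $m<k$, then $\beta\ge\varepsilon k/\sum_{j=0}^{k-2}x^j$. The binomial theorem and Chebyshev's sum inequality give
\[
\sum_{j=0}^{k-1}\Bigl(x+\frac{2}{\varepsilon k}\Bigr)^j
\ \ge\ \frac{2}{\varepsilon k}\sum_{j=0}^{k-2}(j+1)x^j
\ \ge\ \frac1\varepsilon\sum_{j=0}^{k-2}x^j ,
\]
because $x^j$ is increasing and the weights $1,\dots,k-1$ have mean $k/2$. The claim again follows from~\eqref{eq:geom}.

Combining the two steps,
\[
\val(p)\ge(1-\varepsilon)\Bigl(a+\sum_i b_{\kappa_i}(a+2/\varepsilon)\Bigr)
\ge(1-\varepsilon)(R-2/\varepsilon)\ge R-\sqrt{8R}.\qedhere
\]
\end{proof}

The two quantities can differ. For $\ell=100$ and all $\kappa_i=2$, we have $R=36$, while the tariff with $p_i(1)=1/10$ has value $34.5$.

\begin{lemma}\label{lem:R}
For every profile, $1+\ln\ell\le R\le6H$. If all $\kappa_i$ equal $\kappa$ and $\ell\to\infty$, then
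\[
R\sim\frac{\kappa^2}{\kappa-1}\bigl((\kappa-1)\ell\bigr)^{1/\kappa}\ \text{ for fixed }\kappa\ge2,
\qquad
R\sim\kappa(\ell^{1/\kappa}-1)\ \text{ for }\kappa\to\infty .
\]
\end{lemma}

\begin{proof}
For $a\ge1$ we have $b_k(a)\ge e^{-a}$, and $a+\ell e^{-a}\ge1+\ln\ell$. For the upper bound take $a=2H$. If $\kappa_i=k\le\lambda$, then $(1+a/k)^k-1\ge(a/k)^k\ge2^k\ell_k$. These indices contribute at most $a\sum_k2^{-k}\le a$ to~\eqref{eq:R}. If $\kappa_i>\lambda$, then $(1+a/\kappa_i)^{\kappa_i}\ge(1+a/\lambda)^\lambda\ge\ell+1$. These indices also contribute at most $a$. Thus $R\le3a=6H$.

Let $\kappa\ge2$ be fixed. Then $b_\kappa(a)\le\kappa^\kappa a^{1-\kappa}$, with asymptotic equality as $a\to\infty$. The function $a+\ell\kappa^\kappa a^{1-\kappa}$ is smallest at $a=\kappa((\kappa-1)\ell)^{1/\kappa}$, where it takes the stated value. In particular $R=o(\ell)$. This forces the minimizer in~\eqref{eq:R} to tend to infinity, so the bound is asymptotically exact.

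Now let $\kappa\to\infty$, and put $a_y=\kappa((y\ell)^{1/\kappa}-1)$ for $y\ge1$. We have $R\ge a_1$, because $a\le a_1$ implies $\ell b_\kappa(a)\ge\ell b_\kappa(a_1)\ge a_1$. For fixed $y$,
\[
a_y-a_1=\kappa\ell^{1/\kappa}(y^{1/\kappa}-1)=O(1+a_1/\kappa)=o(a_1),
\]
using $a_1\ge\ln\ell$. Hence $R\le a_y(1+\ell/(y\ell-1))=(1+1/y+o(1))a_1$, and $y$ can be arbitrarily large.
\end{proof}

\section{Competitive Online Algorithm}\label{sec:alg}

\subsection{Algorithm}

\ALG{} gives each node $v$ that hosts a function a nondecreasing price function $p_v$ with $p_v(0)=0$ and $p_v(\kappa(v))=1$. If $L_v$ denotes the current load, the price of a chain $c$ is $\sum_{v\in c}p_v(L_v)$, summed over its distinct nodes. On each request, \ALG{} does the following.
\begin{itemize}
\item It finds a feasible chain of minimum price.
\item If such a chain exists and its price is below $1$, it assigns the request to that chain. Otherwise it rejects.
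\end{itemize}

We use two choices of prices. On a dedicated network, a host of $F_i$ gets the function $p_i$ of an optimal tariff. On a general $\bk$-network, $v$ gets $e_{\kappa(v),a}$, where $a$ attains the minimum in~\eqref{eq:R}.

\subsection{Analysis}

As in~\cite{LS}, the analysis has three parts: the solution is feasible, a potential grows slowly with each admission, and this potential bounds the offline optimum. Let $A$ be the set of requests admitted so far. For $h\in A$, let $\pi_h<1$ be the price of its chain just before admission. The potential is
\[
U=\sum_{h\in A}(1-\pi_h)+\sum_v\kappa(v)\,p_v(L_v).
\]

\begin{lemma}\label{lem:feas}
\ALG{} respects all capacities.
\end{lemma}

\begin{proof}
A full node has price $1$, so no chain containing it is used.
\end{proof}

\begin{lemma}\label{lem:on}
An admission increases $U$ by at most $D$ under the optimal tariff on a dedicated network, and by at most $R$ under the exponential prices on any $\bk$-network.
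\end{lemma}

\begin{proof}
In the first case, let $\bj$ be the load vector of the chosen chain. Then $P(\bj)<1$, and the increase is $1-P(\bj)+\Delta(\bj)\le D$.

In the second case, let the chosen chain $c$ have price $\pi<1$. By~\eqref{eq:exp}, the increase is $1+(a-1)\pi+\sum_{v\in c}b_{\kappa(v)}(a)$. Charge each distinct node $v$ of $c$ to one position $i$ that it occupies. Since $\kappa(v)\ge\kappa_i$, the increase is at most $a+\sum_i b_{\kappa_i}(a)=R$.
\end{proof}

\begin{lemma}\label{lem:off}
At the end of the sequence, $\OFF\le U$.
\end{lemma}

\begin{proof}
Put $u_h=1-\pi_h$ for $h\in A$ and $u_h=0$ otherwise. Suppose the optimum assigns $h$ to $c_h^*$. When $h$ arrived, the price of $c_h^*$ was at least $1-u_h$. Prices never fall, so the final loads satisfy $1\le u_h+\sum_{v\in c_h^*}p_v(L_v)$. Sum this over the requests admitted by the optimum. Each node $v$ occurs at most $\kappa(v)$ times.
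\end{proof}

\begin{theorem}\label{thm:upper}
For every profile $\bk$, \ALG{} with an optimal tariff is $D$-competitive on dedicated $\bk$-networks, and \ALG{} with exponential prices is $R$-competitive on all $\bk$-networks.
\end{theorem}

\begin{proof}
Initially $U=0$, and rejections leave $U$ unchanged. Apply Lemmas~\ref{lem:feas}--\ref{lem:off}.
\end{proof}

\textbf{Remarks.}
Under the assumption of~\cite{LS}, the choice $a=\log(2\ell+2)\le\kappa_i$ gives $(1+a/\kappa_i)^{\kappa_i}\ge2\ell+2$, and so $R<\frac32\log(2\ell+2)$. The guarantee of \textsc{ACE} is thus improved for every $\ell$.

The optimal tariff depends only on $\bk$ and is computed once. Given the prices, a cheapest feasible chain can be found by enumerating chains, as in~\cite{LS}. If each node hosts at most one function, a number of arithmetic operations polynomial in $n$ and $\ell$ suffices. One uses dynamic programming over the position in the chain, the current node and the length used, in the manner of the product networks of~\cite{EMP}.

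\section{Optimality}\label{sec:lower}

We first show that no deterministic algorithm beats the best tariff (Theorem~\ref{thm:det}). We then show that randomization gains at most a constant factor (Theorem~\ref{thm:rand}). Neither result restricts the running time of the algorithm.

\subsection{Deterministic Algorithms}

The adversary counts the available nodes of each load and derives a tariff from these counts, making scarce loads expensive. It then offers nodes whose loads are worst for that tariff. A potential function shows that every response costs the algorithm a factor of nearly $D$. The argument is in the spirit of Blackwell's approachability strategy~\cite{Bl}.

The network must contain a suitable request in every state that can arise. We obtain it by the deletion method for hypergraphs of large girth, due to Erd\H{o}s and Hajnal~\cite{EH}. Let $V_1,\dots,V_\ell$ be disjoint sets of $N$ nodes each. A \emph{bundle} is a set with exactly $Q$ nodes in each $V_i$.

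\begin{lemma}\label{lem:bundles}
Fix $\ell,Q\ge1$ and $0<\gamma<1$. For all large $N$ there is a family of bundles such that
\begin{enumerate}
\item[(a)] whenever $A_i\subseteq V_i$ and $|A_i|\ge\gamma N$ for all $i$, some bundle lies in $\bigcup_iA_i$;
\item[(b)] the bipartite incidence graph of nodes and bundles has no cycle of length at most $2\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C=\lceil8\ell\gamma^{-Q\ell}\rceil$. Draw $CN$ independent samples, each consisting of $Q$ independent uniform nodes from every $V_i$. For fixed sets $A_i$ as in~(a), the number of samples inside $\bigcup_iA_i$ is binomial with mean at least $8\ell N$. By the Chernoff bound, it is below $4\ell N$ with probability at most $e^{-\ell N}$. There are at most $2^{\ell N}$ choices of the sets. So, with probability tending to $1$, every choice contains at least $4\ell N$ samples.

The expected number of samples with a repeated node is at most $C\ell Q^2$. Two given distinct nodes lie in a given sample with probability at most $(Q/N)^2$. The expected number of incidence cycles of length $2m$ is therefore at most $(CN)^m(\ell N)^m(Q/N)^{2m}=(C\ell Q^2)^m$. These bounds do not depend on $N$. With probability tending to $1$, deleting at most $N$ samples thus removes all repeated nodes and all cycles of length at most $2\ell$. Property~(a) survives the deletion.
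\end{proof}

From such a family we build a dedicated network with $r=\ell+1$. The nodes of $V_i$ host $F_i$.
\begin{itemize}
\item For each bundle $B$ and each $i<\ell$, join every node of $B\cap V_i$ to every node of $B\cap V_{i+1}$. Add a source $s_B$ adjacent to all of $B\cap V_1$ and a destination $t_B$ adjacent to all of $B\cap V_\ell$.
\item For each $v\in V_i$, add $\kappa_i$ \emph{private paths} $u_0,u_1,\dots,u_{\ell+1}$ in which $u_i=v$ and all other nodes are new. Node $u_m$ hosts $F_m$ for $m\in[\ell]$. We call $(u_0,u_{\ell+1})$ a \emph{private request} of $v$.
\end{itemize}
Every host of $F_i$ has capacity $\kappa_i$. Sources and destinations host nothing.

\begin{lemma}\label{lem:routes}
A private request of $v$ has exactly one feasible chain, and this chain contains $v$. The feasible chains of $(s_B,t_B)$ are exactly those in $\prod_i(B\cap V_i)$.
\end{lemma}

\begin{proof}
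Put sources in layer $0$, hosts of $F_i$ in layer $i$, and destinations in layer $\ell+1$. Edges join consecutive layers, so feasible chains correspond to paths that cross the layers in order. A private path is attached to the rest of the network only at $v$. This proves the first claim. It also shows that a path from $s_B$ to $t_B$ uses no new node of a private path.

Every chain in $\prod_i(B\cap V_i)$ is feasible. Suppose a feasible chain leaves $B$. Its first and last nodes are in $B$, so it has a segment $v_i,\dots,v_{i'}$ with $i'\ge i+2$ that meets $B$ exactly in its ends. Each edge of this segment comes from a bundle other than $B$. The incidence graph then contains a path from $v_i$ to $v_{i'}$ that avoids the vertex $B$ and has length at most $2(\ell-1)$. Closing it through $B$ contradicts Lemma~\ref{lem:bundles}(b).
\end{proof}

\begin{theorem}\label{thm:det}
For every profile $\bk$, the optimal deterministic competitive ratio on dedicated $\bk$-networks is exactly $D$. On all $\bk$-networks it lies between $R-\sqrt{8R}$ and $R$.
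\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:DR}, it suffices to prove the lower bound $D$ on dedicated networks.

Let $K$ be the least common multiple of the $\kappa_i$. Fix $0<\gamma\le1/2$ and a large integer $T$, and put $N=4KT$ and $M=\gamma N$. Use the network above with $Q=2K$, and fix a deterministic algorithm. The adversary plays $T$ rounds. All nodes of $\bigcup_iV_i$ start \emph{active}, and the adversary may \emph{retire} them. Let $n_{i,j}$ be the number of active nodes of $V_i$ on which the algorithm has load $j$.

\emph{Choosing a request.} Let $\psi(x)=\min\{1,\max\{0,2-x/M\}\}$. At the start of a round, define
\[
q_i(0)=0,\qquad q_i(j)=\psi(n_{i,j})\quad(0<j<\kappa_i),\qquad q_i(\kappa_i)=1.
\]
Let $p_i$ be the largest convex function on $\{0,\dots,\kappa_i\}$ with $p_i\le q_i$. It is nonnegative and agrees with $q_i$ at both ends, so $p$ is a tariff. By~\eqref{eq:D}, some load vector $\bj$ satisfies
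\begin{equation}\label{eq:bad}
P(\bj)<1,\qquad 1-P(\bj)+\Delta(\bj)\ge D .
\end{equation}
The function $p_i$ is affine between consecutive points at which it equals $q_i$. Lower each $j_i$ to the last such point at or below it. This preserves $\Delta$ and does not increase $P$, so~\eqref{eq:bad} still holds. Now $q_i(j_i)=p_i(j_i)<1$, and convexity gives
\begin{equation}\label{eq:support}
q_i(j_i+d)-q_i(j_i)\ge d\,\bigl(p_i(j_i+1)-p_i(j_i)\bigr)\qquad(0\le d\le\kappa_i-j_i).
\end{equation}

We claim that $n_{i,j_i}\ge M$ for all $i$. For $j_i>0$ this follows from $q_i(j_i)<1$. For $j_i=0$, note that each round affects only one bundle, so at least $N-2KT=N/2\ge M$ nodes of $V_i$ are still active and unloaded. By Lemma~\ref{lem:bundles}(a), there is a bundle $B$ of active nodes such that, for every $i$, all nodes of $B\cap V_i$ have load $j_i$.

\emph{Playing the round.} The adversary issues $K$ copies of $(s_B,t_B)$. Suppose the algorithm admits $z\le K$ of them. By Lemma~\ref{lem:routes}, the loads in $B\cap V_i$ rise by $z$ in total, and no load outside $B$ changes. At least $K$ of the $2K$ nodes of $B\cap V_i$ therefore keep load $j_i$. The adversary retires $K/\kappa_i$ of these, for every $i$.

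The offline solution serves all $K$ copies on the newly retired nodes, using each such node of $V_i$ exactly $\kappa_i$ times. This is feasible by Lemma~\ref{lem:routes}, since the offline solution uses a retired node in no other round.

\emph{The potential.} Let $\Psi(x)=\int_0^x\psi(y)\,dy\le2M$ and
\[
\Phi=\sum_i\kappa_i\Bigl(n_{i,\kappa_i}+\sum_{0<j<\kappa_i}\Psi(n_{i,j})\Bigr).
\]
Initially $\Phi=0$. Let $d_{i,j}$ be the change of $n_{i,j}$ in a round, so that $\sum_j|d_{i,j}|\le3K$. Since $\psi$ is $(1/M)$-Lipschitz, $\Psi(x+d)\ge\Psi(x)+d\psi(x)-d^2/(2M)$. The new potential $\Phi'$ thus satisfies
\[
\Phi'-\Phi\ \ge\ \sum_i\kappa_i\sum_{j=0}^{\kappa_i}q_i(j)\,d_{i,j}-\frac{5\ell K^3}{M}
\ \ge\ z\Delta(\bj)-KP(\bj)-\frac{5\ell K^3}{M}.
\]
In the last step, the nodes whose load rose contribute at least $z\Delta(\bj)$ by~\eqref{eq:support}, and the retired nodes contribute $-KP(\bj)$. As $z\le K$ and $P(\bj)<1$, inequality~\eqref{eq:bad} yields
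\begin{equation}\label{eq:drift}
K+\Phi'-\Phi\ \ge\ Dz-5\ell K^3/M .
\end{equation}

\emph{The end of the sequence.} After round $T$, the adversary issues all private requests of all active full nodes. The algorithm must reject them. The offline solution has used no active node, so it serves them all. Hence $\OFF\ge KT$, and summing~\eqref{eq:drift} over the rounds gives
\[
\OFF\ \ge\ KT+\sum_i\kappa_in_{i,\kappa_i}\ \ge\ KT+\Phi-2\ell K^2M
\ \ge\ D\cdot\ON-\frac{5\ell K^3T}{M}-2\ell K^2M .
\]
Consequently,
\[
D\cdot\ON\le\Bigl(1+\frac{5\ell K^2}{M}+8\ell K^2\gamma\Bigr)\OFF .
\]
Let $T\to\infty$ and then $\gamma\to0$.
\end{proof}

\subsection{Randomized Algorithms}

Against a randomized algorithm the adversary cannot see the loads. Its requests will depend on coin tosses instead, and the network must contain the requests for all outcomes at once. The next lemma keeps their routes apart by letting them reach a common node at different positions of the chain. A \emph{word} is a sequence of distinct letters.

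\begin{lemma}\label{lem:words}
Consider a finite nonempty set of words of length at most $\Lambda$. Suppose that each letter is the last letter of at most $W$ distinct prefixes of these words, and that $3W\Lambda\le\ell_k$. Then there is a $\bk$-network with the following properties.
\begin{enumerate}
\item[(a)] Each letter is a node of capacity $k$. The capacities of all other nodes can be chosen arbitrarily large.
\item[(b)] Each word has a request with exactly one feasible chain. The letters on this chain are exactly those of the word.
\end{enumerate}
\end{lemma}

\begin{proof}
Take every third element of $\{i:\kappa_i\le k\}$, starting with the smallest. This gives a set $J$ of at least $W\Lambda$ indices that differ pairwise by at least $3$.

Label each nonempty prefix $x$ with a number $o(x)\in[W]$, so that distinct prefixes with the same last letter get distinct labels. Let $d(x)$ be the element of $J$ of rank $(|x|-1)W+o(x)$, and let $d=0$ for the empty prefix. Then $d$ strictly increases when a prefix is extended. Moreover, distinct prefixes with the same last letter have distinct values of $d$.

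Form the tree of prefixes, and subdivide its edges so that $x$ has depth $d(x)$. At each word $w$, attach a new path that ends in a leaf $t_w$ of depth $\ell+1$. A vertex of depth $i\in[\ell]$ hosts $F_i$. For each letter, merge all prefixes ending in it into one node of capacity $k$, which hosts all their functions. These functions have indices in $J$, so we obtain a $\bk$-network satisfying~(a). By construction:
\begin{quote}
$(*)$ Distinct tree vertices with the same image in the network have depths in $J$ that differ by at least $3$.
\end{quote}

Let $r=\ell+1$, let $s$ be the root, and let $(s,t_w)$ be the request of $w$. The tree path to $t_w$ gives a feasible chain with the required letters. It remains to show that there is no other.

Let $(v_1,\dots,v_\ell)$ be feasible, and put $v_0=s$ and $v_{\ell+1}=t_w$. The endpoints host nothing, and no node hosts two consecutive functions. So consecutive $v_i$ are distinct, and the length bound forces them to be adjacent.

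Suppose that $i\ge2$ and that $v_i$ is the image of a tree vertex $z$ of depth $i$. The edge $v_{i-1}v_i$ is the image of a tree edge $y'y$, where $y'$ maps to $v_{i-1}$ and $y$ to $v_i$. At least one of $y,y'$ has its depth outside $J$.
\begin{itemize}
\item If $y$ does, it is the only preimage of $v_i$, so $y=z$.
\item If $y'$ does, it is the only preimage of $v_{i-1}$ and hence has depth $i-1$. Then $y$ has depth $i$ or $i-2$, and $(*)$ gives $y=z$.
\end{itemize}
Thus $y'$ is a neighbor of $z$ and has depth $i-1$ or $i+1$. Since $v_{i-1}$ hosts $F_{i-1}$, it has a preimage of depth $i-1$. By~$(*)$ this preimage is $y'$, so $y'$ is the parent of $z$. Induction backwards from $t_w$ proves~(b).
\end{proof}

We apply the lemma twice. Each time we give a random sequence on a fixed network and use that a $\rho$-competitive algorithm satisfies $\E[\OFF]\le\rho\,\E[\ON]$. The first application recovers the known logarithmic bound~\cite{AAP,LS} on an explicit network.

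\begin{lemma}\label{lem:log}
Every randomized algorithm has ratio $\Omega(\lambda)$ on $\bk$-networks.
\end{lemma}

\begin{proof}
Every ratio is at least $1$, so assume $\ell\ge12$. Let $k=\max_i\kappa_i$ and $m=\lfloor\log_4(\ell/3)\rfloor$. As words take the dyadic subintervals of $[2^m]$, each in increasing order. Lemma~\ref{lem:words} applies with $\Lambda=2^m$ and $W=m+1\le2^m$.

Start with the interval $[2^m]$ and play $m$ rounds. In each round, request the left half of the current interval $k$ times, and then color the round red or blue by a fair coin. Continue in the right half if the round is red, and in the left half if it is blue.

The intervals requested in red rounds are disjoint, so $\E[\OFF]\ge km/2$. Those requested in blue rounds are nested, so the algorithm admits at most $k$ requests in blue rounds. Its decisions in a round are independent of that round's color. Hence $\E[\ON]\le2k$ and $\rho\ge m/4$.
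\end{proof}

The second application needs a covering design. For positive integers $k$ and $q$, let $X=[k]\times[kq]$, and call $\{g\}\times[kq]$ the $g$th \emph{phase}.

\begin{lemma}\label{lem:cover}
There is a family $\mathcal Z$ of subsets of $X$ such that
\begin{enumerate}
\item[(a)] each $Z\in\mathcal Z$ has at most $k$ elements in each phase;
\item[(b)] each $(k+1)$-set $Y\subseteq X$ not contained in one phase lies in some $Z\in\mathcal Z$ that meets the same phases as $Y$;
\item[(c)] each element of $X$ lies in at most $e(8eq)^k$ members of $\mathcal Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the vectors $(m_1,\dots,m_k)\in\{0,\dots,k\}^k$ with sum $k+1$. There are at most $\binom{2k}{k-1}\le4^k$ of them. For each vector, partition every phase $g$ with $m_g\ge1$ into $2m_gq$ labeled, possibly empty blocks of size at most $\lfloor k/m_g\rfloor$. This is possible because $\lfloor k/m_g\rfloor\ge k/(2m_g)$. Put into $\mathcal Z$ every union obtained by choosing $m_g$ blocks from each such phase.

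Property~(a) is immediate. For~(b), let $m_g$ be the number of elements of $Y$ in phase $g$, and choose blocks that cover them. For~(c), fix a vector. The number of choices is $\prod_g\binom{2m_gq}{m_g}\le(2eq)^{k+1}$, and a given block occurs in a $1/(2q)$ fraction of them. Summing over the vectors gives at most $4^ke(2eq)^k$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $k,q$ be positive integers with $\ell_k\ge(400q)^k$. Then every randomized algorithm has ratio at least $kq/16$ on $\bk$-networks.
\end{lemma}

\begin{proof}
We issue one request for each $(g,h)\in X$, in lexicographic order. Every phase and every request is colored red or blue by an independent fair coin. The requests use two kinds of letters.
\begin{itemize}
\item There is a \emph{global} letter for each $Z\in\mathcal Z$. Request $(g,h)$ uses it if and only if $(g,h)\in Z$ and all phases before $g$ that meet $Z$ are blue.
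\item There is a \emph{local} letter $(g,S,\chi)$ for each phase $g$, each $(k+1)$-set $S\subseteq[kq]$ and each coloring $\chi$ of $[\min S-1]$. Only requests of phase $g$ use it. Request $(g,h)$ does so if and only if three conditions hold: $h\in S$; the first $\min S-1$ requests of the phase have the colors $\chi$; and either $h=\min S$ or request $(g,\min S)$ is blue.
\end{itemize}
The word of a request lists its global letters first, in a fixed order. Its local letters follow in order of increasing $\min S$, with ties broken by a fixed order on the sets $S$. The word of $(g,h)$ depends only on the colors of earlier phases and of earlier requests in phase $g$.

\emph{The network.} Consider the words of all requests under all colorings. By Lemma~\ref{lem:cover}(c), their length is at most
\[
e(8eq)^k+\binom{kq-1}{k}\le e(8eq)^k+(eq)^k\le3(22q)^k=:\Lambda .
\]
A prefix ending in the global letter $Z$ is determined by a request in $Z$ and the colors of the phases before it. There are at most $k^22^{k-1}$ such prefixes.

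A prefix ending in the local letter $(g,S,\chi)$ is determined by the index $h\in S$ of the request and the colors of the phases before $g$. Indeed, the local letters in this prefix belong to sets $S'$ with $\min S'\le\min S$. They depend only on the colors of the first $\min S-1$ requests of the phase and, if $h>\min S$, on the color of $(g,\min S)$. The former are given by $\chi$, and the latter must be blue. So there are at most $(k+1)2^{k-1}$ such prefixes.

We may therefore take $W=k^22^k$. Since $9k^2\le9^k$, we have $3W\Lambda=9k^2(44q)^k\le(400q)^k\le\ell_k$. Lemma~\ref{lem:words} now gives one network for all colorings. We choose the capacities of the nodes other than letters to be at least $|X|$, so that only the letters constrain a solution.

\emph{The offline solution.} Admit all red requests of red phases. Among the red phases, only the first one that meets $Z$ can use the global letter $Z$. Its load is thus at most $k$, by Lemma~\ref{lem:cover}(a).

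Now consider a local letter $(g,S,\chi)$. If $(g,\min S)$ is red, no other request uses the letter. If $(g,\min S)$ is blue, it is not admitted, and at most $k$ users remain. The solution is therefore feasible, and $\E[\OFF]\ge|X|/4=k^2q/4$.

\emph{The online algorithm.} Call a request \emph{doubly blue} if both it and its phase are blue. Any $k+1$ doubly blue requests share a letter. If they lie in one phase, they share a local letter, because the first of them is blue. Otherwise Lemma~\ref{lem:cover}(b) gives a set $Z$ that contains them and meets only blue phases, and they share its global letter. Hence the algorithm admits at most $k$ doubly blue requests.

The input up to and including $(g,h)$ is independent of the color of this request and the color of phase $g$. So an admitted request is doubly blue with conditional probability $1/4$. It follows that $\E[\ON]\le4k$, and $\rho\ge kq/16$.
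\end{proof}

\begin{theorem}\label{thm:rand}
For every profile $\bk$, the optimal randomized competitive ratio on $\bk$-networks is $\Theta(R)=\Theta(H)$, with absolute constants.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:R}, the ratio is at most $R\le6H$. By Lemma~\ref{lem:log}, it is $\Omega(\lambda)$. Now fix $k\le\lambda$. If $\ell_k^{1/k}<400$, then $k\ell_k^{1/k}<400\lambda$. Otherwise Lemma~\ref{lem:small}, with $q=\lfloor\ell_k^{1/k}/400\rfloor$, gives the lower bound $\Omega(k\ell_k^{1/k})$. So the ratio is $\Omega(H)$.
\end{proof}

This identifies the weakest assumption on the profile under which a logarithmic ratio is possible.

\begin{corollary}
Consider a family of profiles with $\ell\to\infty$. The ratio $O(\log\ell)$ is achievable on $\bk$-networks, with or without randomization, if and only if there is a constant $C$ such that $\ell_k\le(C\lambda/k)^k$ for all $k\le\lambda$. If all $\kappa_i$ equal $\kappa$, this holds if and only if $\kappa=\Omega(\log\ell)$.
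\end{corollary}

\begin{proof}
The first condition restates $H=O(\lambda)$, so Theorems~\ref{thm:upper} and~\ref{thm:rand} apply. For equal capacities put $x=(\log\ell)/\kappa$. Then $H\le2^x\lambda$. If $x\ge1$, then also $H\ge\kappa\ell^{1/\kappa}=(2^x/x)\log\ell$. Thus $H=O(\lambda)$ exactly when $x$ is bounded.
\end{proof}

\section{Summary and Conclusion}\label{sec:summary}

We have extended the theorem of Lukovszki and Schmid to all capacity profiles and found its optimal leading constant for deterministic algorithms. On dedicated networks, a fixed table of prices is an exactly optimal deterministic algorithm for every chain length and all capacities. On general networks, exponential prices are optimal within a factor $1+o(1)$ among deterministic algorithms as $\ell\to\infty$, and within a constant factor among randomized ones.

We have not determined the leading constant for randomized algorithms. Our randomized lower bound also relies on nodes that host several functions, so it does not settle the randomized ratio on dedicated networks. Finally, we do not know whether an exactly optimal tariff can be computed in polynomial time.

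\end{document}
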